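# Local Channel State Information Yields a Bounded Multiplexing Gain in Finite Field Fading Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much any coding scheme can gain over random access when each transmitter knows only its outgoing channels. The setting is a fully connected single-hop network over a finite field, without feedback, whose gains are independent across links and time and spread over the field. With global channel state information (CSI), interference alignment is known to give a sum rate proportional to the number of users. We prove that with local CSI the sum rate is at most 900 field symbols per slot for any number of terminals, once the field is large enough for that number. The bound covers arbitrary nonlinear codes of any length, noncausal local CSI, and receivers that know every channel. In the noiseless network, random access is therefore within an absolute constant of the whole capacity region. If each transmitter knows the channels of $d$ transmitters, the largest possible gain is of order $d$. Gaussian channels are not covered.**

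***Index Terms*—Interference alignment, local channel state information, multiplexing gain, random access.**

## I. Introduction

A terminal in a fading network can measure its own channels far more easily than those of everybody else. Hu and Ribeiro [1] build a network design on this fact. They argue that terminals acting on independent local observations look random to one another, which makes random access the natural way to share the medium, and they then optimize within that class. This paper examines the premise. Could a network with the same information do much better with a different physical layer?

With global CSI, avoiding collisions is far from optimal. Interference alignment gives $K$ users a multiplexing gain of $K/2$, both in Gaussian networks [2] and in finite field fading networks [3]. When transmitters know channels only to finite precision, the Gaussian multiplexing gain collapses to one [4]. Perfect local CSI lies between these extremes. The question is whether it supports a gain that grows with the network.

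Work on channel-aware random access, such as [5] and [6], fixes a packet reception model and so does not address this question. Local CSI does allow some alignment. Lee, Tandon and Heath [7] obtain a gain of $6/5$ for three users, and of $2M/(M+1)$ for $M$ transmitters and two receivers. Multiantenna extensions appear in [8], which notes that the best gain with local CSI is unknown. Spatial alignment with incomplete CSI is studied in [9], and networks with a limited view of the topology in [10]. We know of no earlier converse for arbitrary codes with local CSI that stays bounded as the network grows. The difficulty is that every gain is known exactly to one transmitter, whose entire codebook may depend on it. Codewords and gains cannot be treated as independent, as the argument of [4] requires.

We prove such a converse for the finite field model used in [3]. We begin by defining the network (Section II) and stating the bound (Section III). The proof uses the Fourier transform of the interference, which factors over independent transmitters (Section IV). We then determine the order of the gain from sharing CSI, one form of the collaboration left open in [1], and show that one-way sharing already makes the gain unbounded (Section V). Concluding remarks follow (Section VI).

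Several ingredients are borrowed: the log-optimal portfolio inequality [11], the duality behind the large sieve [12], energy stabilization as in regularity lemmas [13], and principal partitions of submodular functions [14]. The collision count in Appendix B is a Fourier analogue of the one in [4].

## II. Problem Formulation

Consider $M$ transmitters indexed by $i$ and $K$ receivers indexed by $j$. Signals take values in a field $\mathbb F$ with $q$ elements. In slot $t\in\mathcal T=\{1,\dots,T\}$, receiver $j$ observes

$$y_j(t)=\sum_{i=1}^M h_{ij}(t)x_i(t)+z_j(t). \tag{1}$$

The noise is arbitrary but independent of the gains and messages. The gains are independent across links and slots. For a fixed $\gamma\ge1$ they satisfy

$$\Pr[h_{ij}(t)=a]\le \gamma/q\quad\text{for all }a\in\mathbb F. \tag{2}$$

Uniform nonzero gains, as in [3], satisfy (2) with $\gamma=2$. Logarithms are to base $q$, so rates are in symbols per slot. A single noiseless link then has rate close to one, and the sum rate is the multiplexing gain.

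Transmitter $i$ has a message $w_{ij}$ of rate $R_{ij}\ge0$ for receiver $j$. Messages are independent and uniform. The $K$-user interference channel is the case $M=K$ with $R_{ij}=0$ for $i\ne j$.

A code has *local CSI* if the codeword $x_i$ depends only on the messages $w_i=(w_{ij})_j$, the outgoing gains $h_i=(h_{ij}(t))_{j,t}$ over the whole block, and independent private or shared randomness. Receivers know all gains. A code is *reliable* if, with probability at least $1/2$, all messages are decoded correctly.

## III. Bounded Multiplexing Gain

**Theorem 1:** For every $M$, $K$ and $\gamma$ there is a $q_0$ with the following property. If $q\ge q_0$, every reliable code with local CSI for the network (1)–(2), of any block length, satisfies

$$\sum_{i,j}R_{ij}\le 900. \tag{3}$$

The constant has not been optimized. What matters is that it depends on neither $M$ nor $K$.

**Corollary 1:** Consider the noiseless network with $q\ge\max(q_0,100\gamma)$. For every rate vector $(R_{ij})$ achievable with local CSI, there are independent access decisions that give each link a collision-free throughput of at least $R_{ij}/2500$.

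*Proof:* Put $a_{ij}=R_{ij}/900$ and $a_i=\sum_ja_{ij}$. Let transmitter $i$ send to $j$ with probability $a_{ij}/(1+a_i)$. It does so while all others are silent with probability $a_{ij}/\prod_l(1+a_l)\ge a_{ij}/e$. Its gain is nonzero with probability at least $0.99$. ∎

The proof of Theorem 1 consists of four arguments.

A1) Slots that carry little information are revealed to the receivers. Every subset of the remaining slots is then heavily loaded.

A2) A receiver that decodes must see interference that is far from uniform. This yields a *fixed* set $\Omega_j$ of frequencies with which all transmitters correlate. Their correlations multiply to about $1/|\Omega_j|$ or more, and $\log|\Omega_j|$ bounds the receiver's remaining information (Lemma 3).

A3) The receivers can be arranged in groups whose frequencies together fill most of the relevant slots (Lemma 4).

A4) Each such group reduces a transmitter's correlation by a factor exponential in the information that it sends in those slots (Lemma 5). In view of A1) and A2), this forces $\sum_j\log|\Omega_j|$ to be at most a constant times $T$.

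## IV. Proof of Theorem 1

### A. Conventions and Two Tools

By averaging, fix the noise and all randomness of the code while keeping it reliable. Absorb the noise into the decoders. The remaining randomness is $\theta=(\theta_1,\dots,\theta_M)$, where the $\theta_i=(h_i,w_i)$ are independent. Add receivers with no messages and uniform gains until $K=2^{L+9}$ with $L\ge1$.

Put $B=MK$ and $\delta=\epsilon T$. Here $1/\epsilon$ is a large integer, chosen at the end as a function of $M$ and $K$. Constants in $O(\delta)$ depend only on $M$ and $K$. A number is *bounded* if it is at most a function of $M,K,\gamma,\epsilon$. An event is *large* if its probability is at least $c^{-T}$ for a bounded $c$.

Finitely many bounded constants $c$ occur. We take $q_0$ so large that $c^T\le q^{\delta/4}$ for each of them. Two operations therefore keep an event large:

- *Freezing* a quantity with at most $c^T$ possible values, that is, restricting to its most likely value on the event.
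- Removing at most $c^T$ events, each of probability at most $q^{-\delta}$.

Conditional laws always refer to the original code and are never conditioned on these events. Ties are broken by fixed rules.

For a set function $r$, write $r(X|Y)=r(X\cup Y)-r(Y)$. Call a nondecreasing $r$ with $r(\emptyset)=0$ *regular* if, for all $X$ and $Y$,

$$r(X|Y)\le|X|+\delta,\qquad r(X\cup Y)+r(X\cap Y)\le r(X)+r(Y)+\delta. \tag{4}$$

In particular, enlarging $Y$ raises $r(X|Y)$ by at most $\delta$. For a random vector $\xi$ indexed by slots, with law $p$, the *profile* of a realization is $r_\xi(X)=-\log p(\xi_X)$. Here $\xi_X$ is the restriction of $\xi$ to $X$.

**Lemma 1:** The profile is regular except with probability at most $2\cdot4^Tq^{-\delta}$.

*Proof:* Direct summation gives $\mathbb E\,q^{r_\xi(X|Y)}\le q^{|X|}$ and

$$\mathbb E\,\frac{p(\xi_X)p(\xi_Y)}{p(\xi_{X\cup Y})p(\xi_{X\cap Y})}\le1.$$

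Apply Markov's inequality and a union bound. ∎

Fix a nontrivial additive character $\chi$ of $\mathbb F$. Let $E$ be a set of slots, $\lambda$ a law on frequencies $u\in\mathbb F^E$, and $\Gamma$ a nonempty subset of its support. A *test on $\Gamma$* is a function

$$V(y)=\big\|\mathbb E_{u\sim\lambda}[a(u)\chi(u\cdot y)]\big\|^2,\qquad y\in\mathbb F^E, \tag{5}$$

where the coefficient $a$ takes values in a Hilbert space, vanishes outside $\Gamma$, and has $\mathbb E_\lambda\|a\|^2\le1$. Tests take values in $[0,1]$. They form a compact convex set, because $V$ is linear in the Gram matrix of $a$.

**Lemma 2:** For every random $y\in\mathbb F^E$ there is an *optimal test* $V^*$ on $\Gamma$, positive on the support of $y$, such that every test $V$ on $\Gamma$ and every event $\mathcal R$ satisfy

$$\mathbb E[V(y)/V^*(y)]\le1, \tag{6}$$

$$\mathbb E_{u\sim\lambda}\Big[\mathbf 1_\Gamma(u)\,\big|\mathbb E[\mathbf 1_{\mathcal R}\chi(u\cdot y)]\big|^2\Big]\le\mathbb E[\mathbf 1_{\mathcal R}V^*(y)]. \tag{7}$$

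*Proof:* A single frequency gives a positive constant test, so $\mathbb E\log V(y)$ has a finite maximum at some $V^*$. Differentiating along the segment from $V^*$ to $V$ gives (6). The left side of (7) is the maximum of $|\mathbb E[\mathbf 1_{\mathcal R}f(y)]|^2$ over functions $f(y)=\mathbb E_\lambda[a(u)\chi(u\cdot y)]$ with an admissible scalar coefficient $a$. By Cauchy–Schwarz it is at most $\mathbb E[|f|^2/V^*]\,\mathbb E[\mathbf 1_{\mathcal R}V^*]$. Now use (6). ∎

### B. Removing Lightly Loaded Slots

Let $\iota_i$ be the profile of $x_i$ under its conditional law given $h_i$. For $C\subseteq\mathcal T$ with complement $E$, let $p_{ij}$ be the probability of the realized message $w_{ij}$ given $(h_i,x_{i,C})$. Put $p_j=\prod_ip_{ij}$, and let $x_C$ collect all the $x_{i,C}$.

Given $h$ and $x_C$, the decision of receiver $j$ depends only on its output on $E$. Let $\mathcal Y_j\subseteq\mathbb F^E$ be the set of outputs for which it announces the realized messages. Different messages have disjoint sets, so $\mathbb E[|\mathcal Y_j|/p_j]\le q^{|E|}$. Also $\mathbb E[\prod_jp_j/\Pr(w|h,x_C)]\le1$. Hence there is a large event on which decoding succeeds, every $\iota_i$ is regular, and for all $C$ and $j$,

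$$|\mathcal Y_j|\le q^{|E|+\delta}p_j,\qquad \prod_jp_j\le q^\delta\Pr(w|h,x_C). \tag{8}$$

Let $C$ maximize $896|C|-\sum_i\iota_i(C)$, and freeze it. Comparing $C$ with $\emptyset$ and with its supersets gives

$$\sum_i\iota_i(C)\le896|C|,\qquad\sum_i\iota_i(X|C)\ge896|X|\quad\text{for all }X\subseteq E. \tag{9}$$

Since $\mathcal Y_j$ is nonempty, $p_j\ge q^{-T-\delta}$. We can thus freeze multiples $\rho_j\ge0$ of $\delta$ with $q^{-\rho_j-\delta}<p_j\le q^{-\rho_j}$. Call the resulting large event $\mathcal G$. We have $T\sum R_{ij}=\sum_i\iota_i(C)-\log\Pr(w|h,x_C)$, so

$$T\sum_{i,j}R_{ij}\le896|C|+\sum_j\rho_j+O(\delta). \tag{10}$$

It remains to bound $\sum_j\rho_j$.

### C. Frequencies of a Receiver

A *class* is a nonempty set $\Lambda\subseteq\mathbb F^E$ together with a *parent* $\Omega\supseteq\Lambda$, such that every $u\in\Lambda$ has a regular profile $r_u$ under the uniform law on $\Omega$. Note that $r_u(E)=\log|\Omega|\le T$. A *system of classes* gives each receiver a bounded number of disjoint classes.

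A *rounded* profile has its values rounded down to multiples of $\delta$. A family $\mathcal S$ of subsets of $E$ splits each class into *$\mathcal S$-cells*, according to the values of the rounded profile on $\mathcal S$.

Write $y_{ij}=(h_{ij}(t)x_i(t))_{t\in E}$ and $\sigma_{ij}=(h_i,x_{i,C},w_{ij})$. For a nonempty subset $\Gamma$ of a class, take $\lambda$ uniform on the parent. Let $V_{ij}^\Gamma$ be the optimal test on $\Gamma$ for the law of $y_{ij}$ given $\sigma_{ij}$.

Averaging this test over $w_{ij}$ given $(h_i,x_{i,C})$ produces a test $\bar V_{ij}^\Gamma$. Fix a coefficient $a_{ij}^\Gamma$ for it that depends only on $(h_i,x_{i,C})$. Tests written without an argument are evaluated at $y_{ij}$. Thus $\bar V_{ij}^\Gamma\ge p_{ij}V_{ij}^\Gamma>0$.

**Lemma 3:** Suppose that a rule assigns a bounded family of subsets of $E$ to each $\theta\in\mathcal G$ and each system of classes. Then there are a system of classes, a large event $\mathcal G^*\subseteq\mathcal G$ on which the assigned family is a constant $\mathcal S$, and for each $j$ an $\mathcal S$-cell $\Gamma_j^*$ with parent $\Omega_j$, such that on $\mathcal G^*$

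$$|\Omega_j|\prod_iV_{ij}^{\Gamma_j^*}\ge q^{\rho_j-O(\delta)}\quad\text{for all }j. \tag{11}$$

*Proof:* See Appendix A. ∎

Define the *cost* $c_{ij}=-\log\big(p_{ij}V_{ij}^{\Gamma_j^*}\big)$. Since tests are at most one, (11) implies

$$\rho_j\le\log|\Omega_j|+O(\delta),\qquad\sum_ic_{ij}\le\log|\Omega_j|+O(\delta). \tag{12}$$

### D. Grouping the Receivers

Different transmitters may correlate with different parts of a cell, and those parts may occupy different slots. The following search finds a decomposition of $E$ that serves all transmitters.

The inputs are $\theta\in\mathcal G$, a system of classes, and a *reference frequency* $u_j^*$ in some class of each receiver $j$. Let $\lambda_j$ be the uniform law on its parent and $r_j^*$ its profile. Put $P=\sum_jr_j^*$, and let $\tilde P$ be the sum of the rounded profiles. Define $m_\ell=K2^{-\ell}$, so that $m_L=512$, and $\alpha_s=2^{s-B-1}$.

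The search maintains an algebra $\mathcal A$ of subsets of $E$, initially $\{\emptyset,E\}$. Each round has four steps.

S1) *Bands.* Choose a chain $E=D_0\supseteq D_1\supseteq\dots\supseteq D_L$ in $\mathcal A$ that maximizes

$$\sum_{\ell=1}^L\big[m_\ell|D_\ell|-\tilde P(D_\ell)\big]. \tag{13}$$

The sets $F_\ell=D_{\ell-1}\setminus D_\ell$ are the *bands*.

S2) *Layers.* For each $i$ and $\ell$, put $e(S)=\iota_i(S\,|\,\mathcal T\setminus(S\cup D_\ell))$ for $S\subseteq F_\ell$. Choose $F_\ell=S_0\supseteq S_1\supseteq\dots\supseteq S_{B+1}=\emptyset$ to maximize

$$\sum_{s=1}^B\big[e(S_s)-\alpha_s|S_s|\big]. \tag{14}$$

S3) *Open sets.* This step is run for each $i$ and each sequence $\pi$ of $n=K/16$ distinct receivers. For band $\ell$, cut the positions $1,\dots,n$ into $m_\ell/512$ consecutive *groups* of size $32\cdot2^\ell$. Each triple (band, group, $s$), with $0\le s\le B$, carries an *open set*, initially $S_s$. Let $u_j\sim\lambda_j$ be independent, and treat the positions in order.

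At position $k$, consider the triples whose group contains $k$. Let $\Gamma_k$ consist of the frequencies in the class of $u_{\pi_k}^*$ whose rounded profile agrees with that of $u_{\pi_k}^*$ on $D_\ell$ and on $U\cup D_\ell$, for every such triple and its current open set $U$. For each of these triples, the random frequencies *propose* the subset $U'\subseteq U$ that maximizes

$$|U'|-\sum_{l\le k,\ l\text{ in the group}}r_{u_{\pi_l}}(U'|D_\ell). \tag{15}$$

One possible list of proposals is adopted as the new open sets. Let $I_k$ be the indicator that the frequencies propose this list. The list is chosen to maximize the norm of

$$\Phi_k=\mathbb E_u\Big[I_1\cdots I_k\bigotimes_{l\le k}a_{i\pi_l}^{\Gamma_l}(u_{\pi_l})\,\chi(u_{\pi_l}\cdot y_{i\pi_l})\Big]. \tag{16}$$

S4) *Update.* Let $\mathcal A'$ be generated by $\mathcal A$ and all sets produced in this round. Stop if the maximum of (13) over $\mathcal A'$ exceeds that over $\mathcal A$ by at most $T/B$. Otherwise begin a new round with $\mathcal A'$.

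The maximum of (13) lies in $[0,KT]$, so there are at most $KB+1$ rounds. The sizes of all the algebras are therefore at most a function of $M$ and $K$.

The search learns about the reference frequencies only through their classes and through queries of their rounded profiles. Each query has a bounded number of answers. For fixed $\theta$, the family of all sets queried, over all choices of reference frequencies, is thus bounded. Apply Lemma 3 with this rule, and then fix any $u_j^*\in\Gamma_j^*$. Now $P(E)=\sum_j\log|\Omega_j|$.

Freeze all sets produced by the search, and from here on consider its last round. The cells $\Gamma_k$ and the indicators $I_k$ no longer depend on $\theta$. Formula (16) then defines $\Phi_k$ for every value of $\theta_i$.

We have $\Gamma_k\supseteq\Gamma_{\pi_k}^*$, so a test on the smaller cell is also a test on $\Gamma_k$. By (6), after removing events of probability at most $q^{-\delta}$, we may assume that $\bar V_{i\pi_k}^{\Gamma_k}\ge q^{-c_{i\pi_k}-\delta}$. There are at most $c^T$ candidates for $\Phi_k$, and their sum has squared norm $\|\Phi_{k-1}\|^2\bar V_{i\pi_k}^{\Gamma_k}$, where $\Phi_0=1$. The triangle inequality gives, on our large event,

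$$\|\Phi_n\|^2\ge q^{-\sum_kc_{i\pi_k}-O(\delta)}. \tag{17}$$

Next we record what the choice of bands implies. If $U\in\mathcal A'$ and $U\subseteq F_\ell$, replace $D_\ell$ by $D_\ell\cup U$ in (13). The stopping rule gives

$$P(U|D_\ell)\ge m_\ell|U|-T/B-O(\delta). \tag{18}$$

For $\ell\ge2$, replacing $D_{\ell-1}$ by $D_\ell$ gives $P(F_\ell|D_\ell)\le2m_\ell|F_\ell|+O(\delta)$. For $\ell=1$ the same bound follows from (4). Replacing $D_L$ by $\emptyset$ gives $P(D_L)\le512|E|+O(\delta)$. Therefore

$$P(E)\le2\sum_\ell m_\ell|F_\ell|+512|E|+O(\delta). \tag{19}$$

Call a tuple of frequencies *consistent* if $u_{\pi_k}\in\Gamma_k$ and $I_k=1$ for all $k$. By (17), a consistent tuple exists for every $i$ and $\pi$.

**Lemma 4:** Fix $i$ and a triple with band $\ell$ and index $s$. Let $U$ be its final open set. If $\pi$ is uniformly random, then

$$\mathbb E_\pi|U|\le|S_s|/8+T/B+O(\delta). \tag{20}$$

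Moreover, there is a $\Delta=O(\delta)$ such that every consistent tuple satisfies

$$\sum_{k\text{ in the group}}r_{u_{\pi_k}}(X|Q)\ge|X|-\Delta \tag{21}$$

whenever $X\subseteq S_s\setminus U$ and $D_\ell\subseteq Q\subseteq U\cup D_\ell$.

*Proof:* Number the positions of the group $1,\dots,g$, and write the successive open sets as $S_s=U_0\supseteq\dots\supseteq U_g=U$. Take a consistent tuple, and let $r_k$ be the profile at position $k$, conditioned on $D_\ell$.

For (21), split $X$ into the parts $X_k=X\cap(U_{k-1}\setminus U_k)$. Maximality in (15) gives $\sum_{l\le k}r_l(X_k|U_k)\ge|X_k|$. Expand the left side of (21) by adding the parts in decreasing order of $k$. Part $X_k$ is then conditioned on a subset of $U_k\cup D_\ell$. Dropping the positions after $k$ and using (4) proves (21).

For (20), put $\varphi_k=|U_k|-\sum_{l\le k}r_l(U_k)$. Maximality gives $0\le\varphi_k\le\varphi_{k-1}-r_k(U_k)$, so $\sum_kr_k(U_k)\le|S_s|$. Also $r_k(U_{k-1})\le r_k(U_k)+|U_{k-1}\setminus U_k|+\delta$. Hence

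$$\sum_kr_k(U_{k-1})\le2|S_s|+O(\delta). \tag{22}$$

By the definition of the cells $\Gamma_k$, this also holds with the reference profiles in place of the $r_k$.

We use the polymatroid sum theorem [15, Ch. 44]. Let $f_0,\dots,f_K$ be nondecreasing submodular functions on a finite set that vanish on $\emptyset$. The theorem states that every nonnegative additive set function $b\le\sum_jf_j$ is a sum of nonnegative additive set functions $b_j\le f_j$.

Take as ground set the $N$ atoms of $\mathcal A'$ inside $F_\ell$. For a union $X$ of $v$ atoms, put

$$f_j(X)=r_j^*(X|D_\ell)+\delta v(2N-v),\qquad j\ge1.$$

The added term is $O(\delta)$, and by (4) it makes $f_j$ submodular. Let $f_0$ equal the error term $T/B+O(\delta)$ of (18) on every nonempty set. Then the theorem applies to $b(X)=m_\ell|X|$.

The set $U_{k-1}$ depends only on the earlier entries of $\pi$, and the next receiver is uniform among those not yet used. The receivers already used have expected total $b_j(S_s)$ at most $m_\ell|S_s|/16$. The expected value of $b_j(U_{k-1})$ for the next receiver is therefore at least

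$$\frac1K\Big[m_\ell\,\mathbb E_\pi|U|-m_\ell|S_s|/16-T/B-O(\delta)\Big].$$

Sum this over the $g=32K/m_\ell$ positions and compare with (22) to obtain (20). ∎

### E. Cost of a Transmitter

Fix $i$, $\pi$, a band $\ell$ and a group. Let $U^0,\dots,U^B$ be the final open sets. Starting from $N_0=F_\ell$, define

$$Z_s=N_s\setminus U^s,\qquad X_s=(N_s\cap U^s)\setminus S_{s+1},\qquad N_{s+1}=N_s\cap U^s\cap S_{s+1}.$$

The sets $Z_0,X_0,\dots,Z_B,X_B$ partition the band, and we think of removing them in this order. Right after $Z_s$ is removed, the slots that remain are $Q_s=(N_s\cap U^s)\cup D_\ell$. For the corresponding triple $\tau$, write $Z_\tau$ and $Q_\tau$ for these sets, and put

$$\iota_\tau=\iota_i\big(Z_\tau\,\big|\,\mathcal T\setminus(Z_\tau\cup Q_\tau)\big).$$

**Lemma 5:** For each $i$ and $\pi$, outside a bounded number of events of probability at most $q^{-\delta}$,

$$\|\Phi_n\|^2\le q^{-\frac13\sum_\tau\iota_\tau+O(\delta)}. \tag{23}$$

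*Proof:* See Appendix B. ∎

Remove these events and fix one of the remaining values of $\theta$. Let $e_{i\ell}=\iota_i(F_\ell\,|\,\mathcal T\setminus D_{\ell-1})$ be the information in band $\ell$. By the chain rule, $e_{i\ell}$ is the sum over $s$ of the terms $\iota_\tau$ and $\iota_i(X_s\,|\,\mathcal T\setminus Q_s)$. We show that the latter terms account for at most about half of it.

For $s<B$, enlarging $S_{s+1}$ by $X_s$ in (14) gives

$$\iota_i\big(X_s\,\big|\,\mathcal T\setminus(X_s\cup S_{s+1}\cup D_\ell)\big)\le\alpha_{s+1}|X_s|.$$

For $s=B$ this holds up to $\delta$ by (4). Since $Q_s\subseteq X_s\cup S_{s+1}\cup D_\ell$ and $X_s\subseteq U^s$, regularity yields

$$\iota_i(X_s\,|\,\mathcal T\setminus Q_s)\le\alpha_{s+1}|U^s|+2\delta. \tag{24}$$

For $s\ge1$, shrinking $S_s$ to $S_{s+1}$ in (14) gives $\alpha_s|S_s\setminus S_{s+1}|\le e(S_s)-e(S_{s+1})$. The $\alpha_s$ are geometric, so

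$$\sum_{s=1}^B\alpha_{s+1}|S_s|\le4\sum_{s=1}^B\alpha_s|S_s\setminus S_{s+1}|\le4e_{i\ell}. \tag{25}$$

Combine (20), (24) and (25), using $\alpha_1\le1/B$ and $\sum_s\alpha_{s+1}\le2$. The terms $\iota_\tau$ of each group then have expected sum at least $e_{i\ell}/2-3T/B-O(\delta)$.

Band $\ell$ has $m_\ell/512$ groups, and each receiver appears in $\pi$ with probability $1/16$. Comparing the exponents in (17) and (23), and averaging over $\pi$, gives

$$\sum_jc_{ij}\ge\frac1{192}\sum_\ell m_\ell e_{i\ell}-\frac{KT}B-O(\delta). \tag{26}$$

### F. Completion of the Proof

Put $m_{L+1}=0$. Summation by parts and (9) give

$$\sum_i\sum_\ell m_\ell e_{i\ell}=\sum_\ell(m_\ell-m_{\ell+1})\sum_i\iota_i(E\setminus D_\ell\,|\,C)\ge896\sum_\ell m_\ell|F_\ell|.$$

Sum (26) over $i$, and use (12) and $B=MK$, to obtain

$$P(E)\ge\frac{14}3\sum_\ell m_\ell|F_\ell|-T-O(\delta).$$

Together with (19), this yields $P(E)\le896|E|+T+O(\delta)$. By (10) and (12),

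$$T\sum_{i,j}R_{ij}\le897\,T+O(\epsilon T).$$

Choose $\epsilon$ so that the last term is at most $T$. This proves (3). ∎

## V. Collaboration Among Terminals

Because the bound in Theorem 1 is independent of network size, it determines the value of sharing CSI up to a constant factor.

**Theorem 2:**

i) Suppose that each transmitter in (1)–(2) knows the outgoing gains of a fixed set of at most $d$ transmitters, itself included. For $q\ge q_0$, every reliable code has sum rate at most $900(2d-1)$.

ii) Consider the noiseless $K$-user interference channel with uniform nonzero gains. If $d\le K$ transmitters know one another's gains, the sum rate $\frac d2\big(1-\frac1{q-1}\big)$ is achievable.

iii) In the channel of ii), suppose instead that transmitter $i$ knows noncausally the outgoing gains of transmitters $1,\dots,i$. Then the sum rate $(K/k)(1-\log2)$ is achievable for every integer $k\ge2$ with $k(1-1/k)^{K-1}\ge1$. Letting $q\to\infty$ and then $K\to\infty$ gives a sum rate of at least $(1-o(1))\ln K$.

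*Proof:* For i), join two transmitters if either knows the gains of the other. A subgraph on $v$ vertices has at most $(d-1)v$ edges, so the graph can be colored with $2d-1$ colors. Consider one color. By averaging, fix the code's randomness and the gains and messages of all other transmitters. The receivers can compute and subtract the signals of those transmitters. What remains is a reliable code with local CSI. Apply Theorem 1 and sum over colors.

Part ii) is the ergodic alignment of [3]. The other users stay silent. The $d$ users pair slots with equal cross gains and repeat a symbol on each pair. Subtracting the two outputs cancels all interference. The desired symbol survives unless the two direct gains coincide.

For iii), we combine matched states with a staggered array, in the spirit of blind alignment [16]. Call each slot a $0$-block. Transmitter $i$ labels each $(i-1)$-block by the array of its own cross gains on that block. It collects blocks with equal labels, $k$ at a time, into $i$-blocks. The number of slots left over does not grow with $T$.

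Each $K$-block is an array $\{1,\dots,k\}^K$. The cross gains of transmitter $i$ are constant on every line in direction $i$, and it repeats one symbol along each such line.

Receiver $j$ takes successive differences in every direction other than $j$, which cancels all interference. Let $G$ be this difference map on one slice perpendicular to direction $j$. A slice has $N=k^{K-1}$ entries. The receiver observes $G(h^{(l)}\circ x)$ for $l=1,\dots,k$, where $x\in\mathbb F^N$ holds its own symbols and $\circ$ is the entrywise product. The arrays $h^{(l)}$ of direct gains are independent and uniform, since the grouping uses only cross gains.

The map $G$ is injective on vectors supported in a box that omits one index in each direction. Choosing the box at random shows that $G$ has rank at least $(1-1/k)^{K-1}|X|\ge|X|/k$ on any coordinate set $X$. A vector $x$ with support $X$ is thus annihilated in all $k$ slices with probability at most $(q-1)^{-|X|}$. The kernel has expected size at most $2^N$, so the expected rank is at least $N(1-\log2)$.

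By the law of large numbers, a random code achieves rate $(1-\log2)/k$ per user. The condition on $k$ holds when $(k-1)\ln k\ge K-1$, which allows $k=(1+o(1))K/\ln K$. ∎

*Remark 1:* Part iii) shows why the proof of Theorem 1 treats all transmitters at once. An argument that uses only each transmitter's ignorance of the *later* transmitters cannot give a constant bound.

## VI. Conclusion

In fully connected single-hop networks with independent fading over a large finite field, local CSI limits every code to a bounded multiplexing gain. Random access, adopted in [1] as the natural choice, is optimal up to a constant factor in the noiseless version of this model. A gain of order $d$ requires some transmitter to know the channels of order $d$ transmitters, and that much sharing suffices.

Two questions remain. The first is the best constant, which the scheme of [7] suggests may be as small as two. The second is the Gaussian channel, for which we prove nothing here. Appendix B uses each gain in only one step, whereas in a Gaussian channel the different power levels of a slot share one gain.

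## Appendix A: Proof of Lemma 3

A *rectangle* is an event $\mathcal R=\prod_i\mathcal R_i$, where $\mathcal R_i$ restricts only $\theta_i$. Define

$$\psi_{ij}(u)=\mathbb E\,\big|\mathbb E[\mathbf 1_{\mathcal R_i}\chi(u\cdot y_{ij})\,|\,\sigma_{ij}]\big|^2,\qquad\Psi_j=\prod_i\psi_{ij},\qquad\mathcal E_j=\sum_{u\in\mathbb F^E}\Psi_j(u).$$

Let $\theta$ and $\tilde\theta$ be conditionally independent copies given $(\sigma_{ij})_i$. Orthogonality of characters and independence of the transmitters give

$$\mathcal E_j=q^{|E|}\Pr\Big[\theta,\tilde\theta\in\mathcal R,\ \sum_iy_{ij}=\sum_i\tilde y_{ij}\Big]. \tag{27}$$

Thus the *energy* $\mathcal E_j$ is at most $q^T$, and it can only decrease when $\mathcal R$ shrinks.

Suppose that $\mathcal R$ contains a large event $\mathcal G'\subseteq\mathcal G$. On $\mathcal G'$, the sum $\sum_iy_{ij}$ lies in $\mathcal Y_j$. This set is determined by $(\sigma_{ij})_i$ and has size at most $q^{|E|+\delta-\rho_j}$. Cauchy–Schwarz then gives

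$$\mathcal E_j\ge q^{\rho_j-\delta}\Pr[\mathcal G']^2\ge q^{\rho_j-2\delta}. \tag{28}$$

*Refinement.* Divide $(q^{-3T},1]$ into *bins* of ratio $q^\delta$, and let $[0,q^{-3T}]$ be the bottom bin. Start with the whole space as rectangle and with the event $\mathcal G$. One step proceeds as follows.

For each $j$, sort the frequencies by the bin of $\Psi_j(u)$ and discard the bottom bin. Take each remaining part as a parent, and make its regular elements a class. Repeat with the leftover elements as the new parent. By Lemma 1, each repetition shrinks the parent by a factor of at least $q^{\delta/2}$. This gives a bounded system of classes, and $\Psi_j$ varies by a factor of at most $q^\delta$ on each parent.

Freeze the family $\mathcal S$ assigned by the rule. Then freeze the bin of $V_{ij}^\Gamma$ for every $i$, $j$ and $\mathcal S$-cell $\Gamma$. Each of these last conditions involves only one $\theta_i$. Adding them to the current rectangle gives a smaller rectangle that contains the new large event.

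By (28), within $K(1/\epsilon+2)+1$ steps there is one in which $\prod_j\mathcal E_j$ falls by a factor of at most $q^\delta$. Stop there, and let $\mathcal G^*$ be the new event. Fix $j$, drop it from the notation for $\psi$, $\Psi$ and $\mathcal E$, and mark quantities of the new rectangle with a prime. Then $\mathcal E\le q^\delta\mathcal E'$.

*Choice of a cell.* In (27) for $\mathcal R'$, relax the condition on $\tilde\theta$ to $\tilde\theta\in\mathcal R$. Expanding in characters and applying Cauchy–Schwarz for each transmitter gives

$$\mathcal E'\le\sum_u\sqrt{\Psi(u)\Psi'(u)}. \tag{29}$$

The discarded frequencies contribute at most $q^{-T}\sqrt{\mathcal E'}\le\mathcal E'/2$. If there are $N$ cells, one cell $\Gamma$, with parent $\Omega$, therefore contributes at least $\mathcal E'/(2N)$.

Let $v_i$ be the upper end of the frozen bin of $V_{ij}^\Gamma$. By (7), the average of $\mathbf 1_\Gamma\psi_i'$ over $\Omega$ is at most $v_i$. Call $u\in\Gamma$ *exceptional* if $\psi_i'(u)>q^{3\delta}v_i$ for some $i$. Exceptional frequencies form a fraction at most $Mq^{-3\delta}$ of $\Omega$. Since $\Psi$ is nearly constant on $\Omega$, its sum over them is at most $Mq^{-2\delta}\mathcal E$. Their contribution to (29) is at most

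$$\sqrt{Mq^{-2\delta}\mathcal E\mathcal E'}\le\sqrt M\,q^{-\delta/2}\mathcal E'\le\frac{\mathcal E'}{4N}.$$

Applying Cauchy–Schwarz to the other frequencies of $\Gamma$ gives

$$\frac{\mathcal E'}{4N}\le\Big(\mathcal E\,|\Omega|\,q^{3M\delta}\prod_iv_i\Big)^{1/2}.$$

With (28), this yields $|\Omega|\prod_iv_i\ge q^{\rho_j-O(\delta)}$. Because $|\Omega|\le q^T$ and $\epsilon$ is small, no $v_i$ belongs to the bottom bin. Hence $V_{ij}^\Gamma\ge q^{-\delta}v_i$ on $\mathcal G^*$, and (11) holds with $\Gamma_j^*=\Gamma$. ∎

## Appendix B: Proof of Lemma 5

*One triple.* Fix a triple $\tau$. Write $Z=Z_\tau$ and $Q=Q_\tau$, and let $A$ be the set of receivers in its group. Let $u_Q$ denote the restrictions to $Q$ of the frequencies of these receivers. Let $J_\tau$ be the indicator that

$$\sum_{j\in A}r_{u_j}(X|Q)\ge|X|-\Delta\quad\text{for all }X\subseteq Z.$$

It depends only on $u_{Z\cup Q}$. The integrand of $\Phi_n$ vanishes unless the tuple is consistent. By (21), we may therefore insert every $J_\tau$ into (16) without changing $\Phi_n$.

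For $z\in\mathbb F^Z$, define

$$\omega(z)=\chi\Big(\sum_{j\in A}\sum_{t\in Z}u_j(t)h_{ij}(t)z(t)\Big),\qquad\kappa(z)=\mathbb E_u[J_\tau\,\omega(z)\,|\,u_Q],$$

and put $W_\tau=1+\sum_z|\kappa(z)|^2$.

Suppose first that the gains are uniform on $\mathbb F$, and let $z$ have support $X$. Then $\mathbb E_h|\kappa(z)|^2$ is the probability that two independent copies of the frequencies, given $u_Q$, both have $J_\tau=1$ and agree on $X$. This probability is at most $q^{\Delta-|X|}$, and at most $q^{|X|}$ vectors have support $X$. Passing to the law (2) costs a factor of at most $\gamma^{KT}$. Hence $\mathbb E_hW_\tau\le q^{O(\delta)}$ for every $u_Q$.

Distinct triples use disjoint sets $A\times Z$ of gains. For fixed frequencies, the $W_\tau$ are therefore independent. By Markov's inequality, outside an event of probability at most $q^{-\delta}$,

$$\mathbb E_u\prod_\tau W_\tau\le q^{O(\delta)}. \tag{30}$$

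We also need a sieve inequality. For every law $\nu$ on $\mathbb F^Z$ and every Hilbert space valued function $g$ of $u_{Z\cup Q}$,

$$\sum_z\nu(z)^{1/2}\big\|\mathbb E_u[J_\tau\,g\,\omega(z)\,|\,u_Q]\big\|^2\le W_\tau^{1/2}\,\mathbb E_u\big[\|g\|^2\,\big|\,u_Q\big]. \tag{31}$$

Indeed, the best constant in (31) is the largest eigenvalue of the Gram matrix with entries $\nu(z)^{1/4}\kappa(z-z')\nu(z')^{1/4}$. Its squared Frobenius norm is

$$\sum_v|\kappa(v)|^2\sum_z\sqrt{\nu(z)\nu(z-v)}\le W_\tau.$$

Inequality (31) holds for all $\nu$ at once, so $\nu$ may depend on the gains.

*Decomposition.* Let $b_\tau$ be $\log W_\tau$ rounded down to a multiple of $\delta$. Since $1\le W_\tau\le2q^T$, the vector $b=(b_\tau)$ takes a bounded number of values. Split the expectation in (16) accordingly, as $\Phi_n=\sum_b\Phi^b$. Fix $b$. Cauchy–Schwarz and (30) give

$$\|\Phi^b\|^2\le\Pr_u\big[W_\tau\ge q^{b_\tau}\text{ for all }\tau\big]\le q^{-\sum_\tau b_\tau+O(\delta)}. \tag{32}$$

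For a second bound, compute $\Phi^b$ by integrating out the frequency coordinates band by band. Each group carries a *state* $g$. This is a function of its own frequencies on the slots not yet removed, with norm $\|g\|_2^2=\mathbb E_u\|g\|^2$. The state depends on $\theta_i$ only through $h_i$, $x_{i,C}$ and the symbols in the slots already removed.

The initial states are the coefficients $a_{i\pi_k}^{\Gamma_k}$, each of norm at most one. At the start of band $\ell$, a group takes the tensor product of the states it contains. Norms multiply, because different receivers have independent frequencies. The group then multiplies its state by the indicators of its own proposals for band $\ell$. These involve only its own frequencies on $D_{\ell-1}$, and they do not increase the norm.

The group now removes $Z_0,X_0,\dots,Z_B,X_B$ in order. To remove $X_s$, it multiplies by the characters on those slots and takes the conditional expectation given the remaining coordinates. This does not increase the norm. To remove $Z_\tau$, it replaces $g$ by

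$$g'=\mathbf 1\{q^{b_\tau}\le W_\tau<q^{b_\tau+\delta}\}\ \mathbb E_u[J_\tau\,g\,\omega(x_{i,Z})\,|\,u_Q].$$

After band $L$ there is one group. Removing $D_L$ in the same way as the sets $X_s$ leaves exactly $\Phi^b$.

At the step for $Z_\tau$, let $\nu$ be the conditional law of $x_{i,Z}$ given $h_i$ and the symbols outside $Z\cup Q$. This conditioning determines $g$, and $\nu(x_{i,Z})=q^{-\iota_\tau}$. By (31), the conditional expectation of $q^{\iota_\tau/2}\|g'\|_2^2$ is at most $q^{(b_\tau+\delta)/2}\|g\|_2^2$. Outside an event of probability at most $q^{-\delta}$, we therefore have

$$\|g'\|_2^2\le q^{(b_\tau-\iota_\tau)/2+2\delta}\,\|g\|_2^2.$$

Multiplying these inequalities over all triples gives

$$\|\Phi^b\|^2\le q^{\frac12\sum_\tau(b_\tau-\iota_\tau)+O(\delta)}. \tag{33}$$

The product of (32) with the square of (33) is $\|\Phi^b\|^6\le q^{-\sum_\tau\iota_\tau+O(\delta)}$. The triangle inequality over the bounded number of vectors $b$ proves (23). ∎

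## References

[1] Y. Hu and A. Ribeiro, "Optimal wireless networks based on local channel state information," *IEEE Trans. Signal Process.*, vol. 60, no. 9, 2012.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[3] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[4] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541, 2014.

[5] S. Adireddy and L. Tong, "Exploiting decentralized channel state information for random access," *IEEE Trans. Inf. Theory*, vol. 51, no. 2, 2005.

[6] X. Qin and R. A. Berry, "Distributed approaches for exploiting multiuser diversity in wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.

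[7] N. Lee, R. Tandon, and R. W. Heath Jr., "Distributed space-time interference alignment with moderately-delayed CSIT," arXiv:1405.0032, 2014.

[8] T. Ying, W. Feng, W. Su, and W. Jiang, "On the degrees of freedom of MIMO X networks with non-cooperation transmitters," arXiv:1606.01750, 2016.

[9] P. de Kerret and D. Gesbert, "Interference alignment with incomplete CSIT sharing," arXiv:1211.5380, 2012.

[10] V. Aggarwal, A. S. Avestimehr, and A. Sabharwal, "On achieving local view capacity via maximal independent graph scheduling," arXiv:1004.5588, 2010.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Ch. 16.

[12] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, no. 4, 1978.

[13] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, no. 2, 1999.

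[14] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] S. A. Jafar, "Exploiting channel correlations: Simple interference alignment schemes with no CSIT," arXiv:0910.0555, 2009.
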